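\documentclass[english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,url}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Optimal norm functions for Barron regularization]{On the Optimal Norm Function for Generalized Barron Regularization of Sine Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generalized Barron spaces of Lu and Zhang provide a Tikhonov penalty for shallow neural networks in which a norm function $\varphi$ can be chosen freely. We determine how much can be gained from this choice. We consider the sine activation, regular norm functions $\varphi(t)\asymp(1+t)^q$, $D$ uniform random samples with Gaussian noise on the unit cube of fixed dimension $d$, and global minimizers of width $D\le n=O(D)$. For all $k,q>0$ we find the exact exponent of the worst-case $L^2$ error on the spectral Barron ball of order $k$, under the best regularization parameter. It equals the minimax exponent if and only if $k-1\le q\le k$. For $q<k-1$ the method saturates: an explicit polynomial has the same exponent as the whole ball of order $q+1$. The cheapest representations of this polynomial have finite moments of exactly the orders below $q+1$. For $q>k$ the exponent decreases strictly and tends to $k/(2k+d)$ as $q\to\infty$, so the curse of dimensionality returns. For $q\ge k$ we also find the exact exponent for derivatives of every order $m<k$.
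\end{abstract}

\maketitle

\section{Introduction}

Since the work of Barron \cite{Barron}, shallow neural networks
\[
f_n(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i)
\]
have been studied through function spaces on which they avoid the curse of dimensionality. Examples are the spectral Barron spaces $\B^k$, the Barron spaces of \cite{EMW}, and variation spaces \cite{SX}. The norms of these spaces are bounded by explicit expressions in the network parameters, which makes them convenient penalties. For $\mathrm{ReLU}^k$ networks, this idea was applied to numerical differentiation in \cite{LLMP,LL}.

Lu and Zhang \cite{LZ} extended the construction to general activation functions. Their generalized Barron space $B_\sigma^\varphi$ is built on the cost $\sum_i|a_i|\varphi(\|w_i\|_1+|b_i|)$, where $\varphi$ is called the norm function. They use the square of this cost as a Tikhonov penalty. If the target lies in $B_\sigma^\varphi$ and $\varphi$ controls $k$ derivatives, then \cite[Theorem 3.4]{LZ} turns an error bound $E$ for the function into the bound $E^{(k-m)/k}$ for its $m$th derivatives. That theorem concerns deterministic noise, and it does not say which norm function is best. The experiments in \cite[Section 4]{LZ} use sine networks and noisy random samples. There, faster growth of $\varphi$ improves the higher derivatives for $d=1$ and worsens all errors for $d=5$.

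In this work we ask how far that numerical scheme can be improved by choosing the norm function and the regularization parameter. The benchmark is due to Ma and Yang \cite{MY}. They showed that the minimax $L^2$ error on the unit ball of $\B^k$, given $D$ noisy samples, is $D^{-\gamma^*(k)}$ up to logarithms, where
\[
\gamma^*(k)=\frac{d+2k}{4(d+k)},
\]
and they attained this rate with deep ReLU networks. For shallow ReLU networks, near-minimax rates with a penalty that matches the class were proved in \cite{PN}.

Penalties that do not match the class are a classical subject. Quadratic Tikhonov regularization saturates \cite{EHN}, and boundary effects limit the accuracy of smoothing splines \cite{RR}. Convergence rates for weighted $\ell^1$ and Besov penalties, including penalties that are infinite at the target, are given in \cite{BFH,MH1,MH2,WSH}. In an orthonormal basis, a weighted $\ell^1$ penalty amounts to soft thresholding \cite{DJ} and can be analysed one coefficient at a time. This is not possible here, because sines with arbitrary real frequencies are highly redundant on a cube. We are not aware of an earlier result that gives the exact rate of Barron regularization as a function of the norm function.

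We work with the sine activation, norm functions of polynomial order $q$, uniform random samples, Gaussian noise, and global minimizers of width $D\le n=O(D)$. In this setting we prove three results. First, every function in $\B^{q+1}$ has cheapest representations with finite moments of all orders below $q+1$, and for an explicit polynomial the moment of order $q+1$ is infinite. Second, with the best regularization parameter, the worst-case $L^2$ error on the unit ball of $\B^k$ is $D^{-\gamma(k,q)+o(1)}$ in probability, where
\begin{equation}\label{eq_gamma}
\gamma(k,q)=
\begin{cases}
\gamma^*(q+1), & q\le k-1,\\[1mm]
\gamma^*(k), & k-1\le q\le k,\\[1mm]
\dfrac{k(d+2q)}{2d(k+q)+4kq}, & q\ge k .
\end{cases}
\end{equation}
The lower bounds hold even if the parameter is selected with knowledge of the target. Thus the optimal orders of growth are exactly those in $[k-1,k]$. Third, for $q\ge k$ we determine the exponent in $H^m$ for every integer $0\le m<k$.

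Section \ref{se_spaces} studies the representation cost and constructs the polynomial example. Section \ref{se_rates} states and proves the convergence rates. Section \ref{se_examples} evaluates them for the polynomial norm functions tested in \cite{LZ}, and Section \ref{se_conclusion} concludes. The probabilistic estimates are proved in an appendix.

\section{Generalized Barron spaces and optimal representations}\label{se_spaces}

Throughout, $\Omega=(0,1)^d$ with $d\ge1$ fixed, and targets are real-valued. We write $\|\cdot\|_2$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\Omega)$, and $\widehat g(w)=\int g(x)e^{-iw\cdot x}\,\mathrm dx$.

\subsection{Generalized Barron spaces with sine activation}
For $\theta=(w,b)\in\R^{d+1}$ put
\[
|w|=\|w\|_1,\qquad |\theta|=|w|+|b|,\qquad \sigma_\theta(x)=\sin(w\cdot x+b).
\]
We call $|w|$ the frequency of the neuron $\sigma_\theta$.

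\begin{definition}[Norm function of order $q$]\label{def_phi}
A norm function of order $q>0$ is a non-decreasing $C^1$ function $\varphi:[0,\infty)\to(0,\infty)$ such that
\[
\varphi(t)\asymp(1+t)^q\qquad\text{and}\qquad A:=\sup_{t\ge0}\frac{t\varphi'(t)}{\varphi(t)}<\infty .
\]
\end{definition}

We fix such a function. For a finite signed measure $\rho$ on $\R^{d+1}$, let
\[
f_\rho=\int\sigma_\theta\,\mathrm d\rho,\qquad
c(\rho)=\int\varphi(|\theta|)\,\mathrm d|\rho|,\qquad
[\rho]_s=\int(1+|w|)^s\,\mathrm d|\rho| .
\]
The function $f_\rho$ is defined and continuous on all of $\R^d$. The restrictions of $\rho$ to $\{|w|\le S\}$ and $\{|w|>S\}$ are denoted by $\rho_{\le S}$ and $\rho_{>S}$. The norms of $B_\sigma^\varphi$ and of $\B^s$ are
\[
\|f\|_\varphi=\inf\{c(\rho):f_\rho=f\text{ on }\Omega\},\qquad
\|f\|_{(s)}=\inf\{[\rho]_s:f_\rho=f\text{ on }\Omega\}.
\]
A measure attaining the first infimum is called \emph{optimal} for $f$. Optimal measures exist by weak-$*$ compactness, because $\theta\mapsto\sigma_\theta(x)/\varphi(|\theta|)$ is continuous and vanishes at infinity.

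Reducing $b$ modulo $2\pi$ shows that $\|f\|_\varphi\asymp\|f\|_{(q)}$. Absorbing a phase into $b$ shows that
\begin{equation}\label{eq_fourier}
f(x)=\operatorname{Re}\int e^{iw\cdot x}G(w)\,\mathrm dw\ \text{ on }\Omega
\quad\Longrightarrow\quad
\|f\|_{(s)}\le\int(1+|w|)^s|G(w)|\,\mathrm dw .
\end{equation}

\begin{remark}
The norm $\|\cdot\|_{(s)}$ is equivalent to the usual spectral Barron norm; see \cite{SX} and \cite[Proposition 2.6]{LZ}. The activation $\sin(15t)$ used in \cite{LZ} is also covered, since rescaling $\theta$ replaces $\varphi(t)$ by $\varphi(t/15)$, which has the same order.
\end{remark}

\subsection{Stability of the representation cost}
The next theorem says that a network close to $f$ cannot be much cheaper than $f$, and that whatever it spends on high frequencies is largely wasted. It is a variational source condition in the sense of \cite{BFH,WSH}, with an additional term on the left.

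\begin{theorem}[Stability of the cost]\label{thm_stability}
There are constants $S_0$ and $C$, depending only on $d$ and $\varphi$, with the following property. If $0\le\tau\le1$, $f\in\B^{q+\tau}$, $c(\rho)<\infty$ and $S\ge S_0$, then
\begin{equation}\label{eq_stability}
\|f\|_\varphi+\tfrac12c(\rho_{>S})\le c(\rho)+CS^{-\tau}\|f\|_{(q+\tau)}+CS^{q+d/2}\|f-f_\rho\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a probability density $\psi\in C_c^\infty(\Omega)$, put $h=S_0/S\le1$, and define
\[
U_hg(x)=\int_\Omega g\bigl((1-h)x+hy\bigr)\psi(y)\,\mathrm dy,\qquad x\in\Omega .
\]
Since $\Omega$ is convex, $U_hg$ depends only on $g|_\Omega$. We estimate the three terms in
\[
f=U_hf_\rho+U_h(f-f_\rho)+(f-U_hf).
\]

The function $U_h\sigma_\theta$ is an average of neurons with parameters $\theta'=((1-h)w,\,b+hw\cdot y)$, and $|\theta'|\le|\theta|$. It therefore has a representation of cost at most $\varphi(|\theta|)$. We also have
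\[
U_h\sigma_\theta(x)=\operatorname{Im}\bigl[e^{ib}\,\widehat\psi(-hw)\,e^{i(1-h)w\cdot x}\bigr],
\]
which gives a representation of cost at most $C|\widehat\psi(hw)|\varphi(|\theta|)$. If $S_0$ is large, this is at most $\frac12\varphi(|\theta|)$ whenever $|w|>S$. Hence
\[
\|U_hf_\rho\|_\varphi\le c(\rho)-\tfrac12c(\rho_{>S}).
\]

Next, extend $g\in L^2(\Omega)$ by zero. Then
\[
U_hg(x)=(2\pi)^{-d}\int\widehat g(w)\,\widehat\psi(-hw)\,e^{i(1-h)w\cdot x}\,\mathrm dw .
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|U_hg\|_\varphi\lesssim\int(1+|w|)^q|\widehat g(w)||\widehat\psi(hw)|\,\mathrm dw\lesssim h^{-q-d/2}\|g\|_2 .
\]

Finally, $\sigma_\theta-U_h\sigma_\theta=\operatorname{Im}[e^{i(w\cdot x+b)}u_w]$, where $u_w(x)=1-\widehat\psi(-hw)e^{-ihw\cdot x}$. Suppose that $h|w|\le1$, and multiply $u_w$ by a fixed smooth cutoff equal to one on $\Omega$. The product and each of its derivatives are $O(h|w|)$, so \eqref{eq_fourier} gives
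\[
\|\sigma_\theta-U_h\sigma_\theta\|_{(q)}\lesssim h|w|(1+|w|)^q .
\]
For $h|w|>1$, the triangle inequality gives the bound $C(1+|w|)^q$. In both cases the bound is at most $Ch^\tau(1+|w|)^{q+\tau}$. These representations depend measurably on $\theta$. Integrating them against a representation of $f$ yields $\|f-U_hf\|_\varphi\lesssim h^\tau\|f\|_{(q+\tau)}$. The three estimates together prove \eqref{eq_stability}.
\end{proof}

\subsection{Optimal representations of a polynomial}
The restriction $\tau\le1$ cannot be removed, even for polynomials. Fix an integer $M>A$ and let
\begin{equation}\label{eq_poly}
f_\circ(x)=\bar x^{\,M},\qquad \bar x=\frac{x_1+\dots+x_d}{d}.
\end{equation}
For $\varphi(t)=1+t$ one may take $M=2$. We show that changing $f_\circ$ near a single corner of $\Omega$ lowers its norm to first order.

\begin{proposition}\label{prop_poly}
The following statements hold.
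\begin{enumerate}
\item[(i)] If $\rho$ is optimal for some $f\in\B^{q+1}$, then $[\rho]_s<\infty$ for all $s<q+1$.
\item[(ii)] There are $c_1>0$ and functions $g_h$, $0<h\le1$, such that for every $0<s<q+1$,
\[
\|g_h\|_\varphi\le\|f_\circ\|_\varphi-c_1h,\qquad \|f_\circ-g_h\|_2\le C_sh^{s+d/2}.
\]
\item[(iii)] If $\rho$ is optimal for $f_\circ$, then $[\rho]_{q+1}=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For an optimal $\rho$, inequality \eqref{eq_stability} with $\tau=1$ gives $c(\rho_{>S})\lesssim1/S$. Summing over dyadic $S$ proves (i).

The polynomial $f_\circ$ belongs to every $\B^s$ by \eqref{eq_fourier}. Let $\rho$ be optimal for it, and put $F(t)=f_\rho(t\mathbf 1)$ for $t\in\R$, where $\mathbf 1=(1,\dots,1)$. Then $F(t)=t^M$ on $[0,1]$. Define
\[
g_h(x)=(1+h)^{-M}F\bigl((1+h)\bar x\bigr).
\]
This function is represented by $(1+h)^{-M}$ times the image of $\rho$ under
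\[
(w,b)\longmapsto\Bigl((1+h)\frac{w\cdot\mathbf 1}{d}\,\mathbf 1,\ b\Bigr).
\]
The map increases $|\theta|$ by a factor of at most $1+h$, and $\varphi((1+h)t)\le(1+h)^A\varphi(t)$. Therefore
\[
\|g_h\|_\varphi\le(1+h)^{A-M}\|f_\circ\|_\varphi\le\|f_\circ\|_\varphi-c_1h .
\]

Now let $s>0$ satisfy $[\rho]_s<\infty$, and put $j=\lfloor s\rfloor$. The remainder of the Taylor polynomial of degree $j$ of the sine, at increment $v$, is at most $C\min\{|v|^j,|v|^{j+1}\}\le C|v|^s$. By dominated convergence, there is a polynomial $P$ of degree at most $j$ such that
\[
F(t)-t^M=P(t-1)+o(|t-1|^s)\qquad\text{as }t\to1 .
\]
The left side vanishes on $[0,1]$, so $P=0$. The functions $g_h$ and $f_\circ$ agree on $\Omega$ except where $\bar x>1/(1+h)$. This set has volume at most $(dh)^d$, and on it $1<(1+h)\bar x<1+h$. Hence
\begin{equation}\label{eq_corner}
\|f_\circ-g_h\|_2=o(h^{s+d/2})\qquad\text{as }h\to0 .
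\end{equation}
Together with (i), this proves (ii).

If $[\rho]_{q+1}<\infty$, then \eqref{eq_corner} holds with $s=q+1$. Apply \eqref{eq_stability} to $f_\circ$ and an optimal measure of $g_h$, with $\tau=1$ and $S=C_1/h$. We obtain $c_1h\le Ch/C_1+o(h)$, which is false for large $C_1$. This proves (iii).
\end{proof}

\section{Convergence Rates and Regularization Method}\label{se_rates}

\subsection{Tikhonov Regularization and Main Results}
We observe
\[
y_i=f(x_i)+\xi_i,\qquad i=1,\dots,D .
\]
The $x_i$ are uniform on $\Omega$, the $\xi_i$ are centred Gaussian with a fixed variance $\delta^2>0$, and all these variables are independent. We identify a function with its vector of sample values when we write $\ip uv_D=D^{-1}\sum_iu_iv_i$ and $\|u\|_D^2=\ip uu_D$. As in \cite[Section 4.1]{LZ}, we minimize
\begin{equation}\label{eq_J}
J_\lambda(\rho)=\|f_\rho-y\|_D^2+\lambda\,c(\rho)^2
\qquad\text{over}\qquad\rho=\sum_{i=1}^na_i\delta_{\theta_i}.
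\end{equation}
We assume throughout that $D\le n=O(D)$. The error under the best possible parameter choice is
\[
\E_m(f)=\inf\bigl\{\|f_{\hat\rho}-f\|_{H^m(\Omega)}:\ \lambda>0,\ \hat\rho\text{ is a global minimizer of }J_\lambda\bigr\}.
\]
A statement holds \emph{with high probability} (w.h.p.) if it holds on an event whose probability tends to one as $D\to\infty$, uniformly over the targets considered.

\begin{theorem}[Exact rate for function values]\label{thm_L2}
Let $k>0$, let $\varphi$ have order $q>0$, and let $\gamma=\gamma(k,q)$ be given by \eqref{eq_gamma}.
\begin{enumerate}
\item[(i)] If $\|f\|_{(k)}\le1$ and $\eta>0$, then $\E_0(f)\le D^{-\gamma+\eta}$ w.h.p.
\item[(ii)] There are targets $f_D$ with $\|f_D\|_{(k)}\le1$ such that, for every $\eta>0$, $\E_0(f_D)\ge D^{-\gamma-\eta}$ w.h.p.
\end{enumerate}
If $q\le k-1$, then $f_D$ can be taken to be a fixed multiple of the polynomial \eqref{eq_poly}.
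\end{theorem}

The case $q\ge k$ is the case $m=0$ of the next theorem. Its hard target is a lacunary series of the kind used in \cite[Remark 2.4]{LZ}.

\begin{theorem}[Exact rate for derivatives]\label{thm_Hm}
Let $\varphi$ have order $q$, let $m\ge0$ be an integer with $m<k\le q$, and put
\[
\gamma_m=\frac{(k-m)(d+2q+2m)}{2d(k+q)+4k(q+m)} .
\]
\begin{enumerate}
\item[(i)] If $\|f\|_{(k)}\le1$ and $\eta>0$, then $\E_m(f)\le D^{-\gamma_m+\eta}$ w.h.p.
\item[(ii)] The function $f_*(x)=2^{-k-1}\sum_{j\ge1}j^{-2}2^{-jk}\sin(2^jx_1)$ satisfies $\|f_*\|_{(k)}\le1$, and for every $\eta>0$, $\E_m(f_*)\ge D^{-\gamma_m-\eta}$ w.h.p.
\end{enumerate}
\end{theorem}

The upper bounds are achieved by rules that use only the data and $d,k,\varphi,m$.

In the proofs we write
\[
\eps=D^{-1/2},\qquad L=\log D,\qquad \ell(w)=\sqrt{\log(D+|w|)},\qquad\kappa=\min\{k,q\}.
\]
We assume $\|f\|_{(k)}\le1$ and fix a representation $\rho_f$ of $f$ with $[\rho_f]_k\le2$. The number $\eta>0$ is fixed and sufficiently small, and $D$ is large. It suffices to prove the theorems with $O(\eta)$ in place of $\eta$, where the implied constant is independent of $\eta$. Multiplicative constants may depend on $d,k,m,\varphi,\delta,\eta$ and $\sup n/D$, but not on $D$, $\lambda$ or $f$.

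\subsection{Optimality Conditions and Noise Estimates}
The sample vectors of the functions $\pm\sigma_\theta/\varphi(|\theta|)$, together with $0$, form a compact symmetric subset of $\R^D$. Apply Carath\'eodory's theorem on the boundary of its convex hull. It shows that every measure of finite cost can be replaced by one with at most $D$ atoms, the same sample values and no larger cost. Hence minimizers of \eqref{eq_J} exist, and they minimize the convex functional $J_\lambda$ over all measures.

Let $\hat\rho$ be a minimizer, and put $\hat f=f_{\hat\rho}$, $r=y-\hat f$ and $\mu=\lambda c(\hat\rho)$. Adding a small atom to $\hat\rho$, or rescaling $\hat\rho$, gives
\begin{equation}\label{eq_KKT}
|\ip r{\sigma_\theta}_D|\le\mu\varphi(|\theta|)\quad\text{for all }\theta,
\qquad \ip r{\hat f}_D=\mu c(\hat\rho).
\end{equation}
In particular, the inequality is an equality at every atom of $\hat\rho$. We call a network of width $n$ satisfying \eqref{eq_KKT} a \emph{solution at level} $\mu$, and we write $e=\hat f-f$ for its error. The conditions \eqref{eq_KKT} imply that $r=P_\mu y$, where $P_\mu$ is the nearest-point projection onto the closed symmetric convex set
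\[
\{u\in\R^D:\ |\ip u{\sigma_\theta}_D|\le\mu\varphi(|\theta|)\text{ for all }\theta\}.
\]

Conversely, for any $\mu>0$, minimizing $\|f_\rho-y\|_D^2+2\mu c(\rho)$ produces a solution at level $\mu$. If it is nonzero, then by convexity it minimizes $J_\lambda$ for $\lambda=\mu/c(\hat\rho)$. If it is zero, it is the limit in $\B^q$ of the minimizers as $\lambda\to\infty$, because their costs are at most $\|y\|_D/\sqrt\lambda$. For upper bounds on $\E_m$ we may therefore choose $\mu$ freely.

W.h.p., $\|\xi\|_D\le2\delta$ and the sample points are $D^{-3}$-separated. We work on this event from now on. Since $\|r\|_D\le\|y\|_D\lesssim1$, every level that arises from some $\lambda$ satisfies $\mu\lesssim1$, and we consider only levels of this size. Bumps of radius $D^{-3}$ interpolate the data at cost $O(D^{1+3q})$, by \eqref{eq_fourier}. Comparison with this interpolant gives
\begin{equation}\label{eq_mass}
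c(\hat\rho)\lesssim D^{1+3q}
\end{equation}
for every minimizer and every solution at a positive level. The same holds when the data $y$ are replaced by $\xi$. Call a measure \emph{moderate} if its total variation is at most $D^{2+3q}$. By \eqref{eq_mass}, all measures to which we apply the following lemma are moderate. Its proof is given in Appendix \ref{se_appendix}.

\begin{lemma}\label{lem_prob}
Each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] For all $\mu\in[\eps D^{-q/d},D]$ and all $\theta$, we have $|\ip{P_\mu\xi}{\sigma_\theta}_D|\lesssim\eps\ell(w)$.
\item[(b)] Let $S\in[1,D^{1/d-2\eta}]$ be deterministic. Every moderate measure $\nu$ satisfies
\begin{align}
|\ip\xi{f_\nu}_D|&\lesssim\eps(SD^\eta)^{d/2}\|f_\nu\|_D+\eps\int\ell(w)\,\mathrm d|\nu_{>S}|+D^{-1},\label{eq_noise}\\
\|f_\nu\|_2&\lesssim\|f_\nu\|_D+\eps L^2[\nu_{>S}]_\kappa+D^{-1}.\label{eq_sampling}
\end{align}
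\item[(c)] For every power of two $Q\in[D^\eta,D^{1/d-\eta}]$ there is a smooth function $v$, supported in $[\frac14,\frac34]^d$, such that
\begin{gather*}
\ip\xi v_D\gtrsim\eps Q^{d/2},\qquad\|v\|_\varphi\lesssim Q^{q+d/2},\\
|\ip gv|\lesssim Q^{-m}\|g\|_{H^m}\quad\text{for all integers }0\le m\le q\text{ and all }g\in H^m(\Omega),\\
|\ip{e^{il\cdot x}}v_D-\ip{e^{il\cdot x}}v|\lesssim\eps\ell(l)\quad\text{for all }l\in2\pi\mathbb Z^d .
\end{gather*}
\end{enumerate}
\end{lemma}

Two frequencies are associated with a level $\mu$:
\[
N=\max\{1,(\eps/\mu)^{1/q}\},\qquad T=\mu^{-1/(q+\kappa)} .
\]
Roughly speaking, a solution fits the noise up to frequency $N$ and can follow the signal up to frequency $T$. If $N\le D^{1/d}$, then $\mu\varphi(|\theta|)\gtrsim\eps(|w|/N)^q$ implies
\begin{equation}\label{eq_gap}
\eps\ell(w)=o(1)\,\mu\varphi(|\theta|)\qquad\text{uniformly for }|w|>ND^\eta .
\end{equation}
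The next lemma separates noise from signal by comparing with the solution for pure noise.

\begin{lemma}\label{lem_compare}
W.h.p.\ the following holds for all levels with $N\le D^{1/d}$. Let $\hat f$ and $\hat f_0$ be solutions at level $\mu$ for the data $y$ and $\xi$, respectively. Put $S=ND^\eta$ and $z=f-\hat f+\hat f_0$. Then
\begin{equation}\label{eq_compare}
\|z\|_D^2+\mu c(\hat\rho_{>S})\lesssim T^{-2\kappa}.
\end{equation}
Moreover, all frequencies of $\hat f_0$ are at most $S$, and all frequencies of $\hat f$ are at most $\max\{S,CT\}$.
\end{lemma}

\begin{proof}
Let $r_0=\xi-\hat f_0=P_\mu\xi$. By Lemma \ref{lem_prob}(a) and \eqref{eq_gap},
\begin{equation}\label{eq_r0}
|\ip{r_0}{\sigma_\theta}_D|\le\tfrac14\mu\varphi(|\theta|)\qquad\text{for }|w|>S .
\end{equation}
Hence $\hat f_0$ has no atom with $|w|>S$. On the sample we have $z=r-r_0$. Thus \eqref{eq_KKT} and \eqref{eq_r0} give
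\[
\ip z{\hat f_0}_D\le0,\qquad \ip z{\hat f}_D\ge\tfrac34\mu c(\hat\rho_{>S}).
\]
Let $f_T$ be the function represented by $(\rho_f)_{\le T}$. Since $T\gtrsim1$, we have $\|f_T\|_\varphi\lesssim T^{q-\kappa}$ and $\|f-f_T\|_\infty\lesssim T^{-\kappa}$. Consequently,
\begin{align*}
\|z\|_D^2+\tfrac34\mu c(\hat\rho_{>S})\le\ip zf_D
&\le2\mu\|f_T\|_\varphi+\|z\|_D\|f-f_T\|_\infty\\
&\lesssim T^{-2\kappa}+T^{-\kappa}\|z\|_D,
\end{align*}
which proves \eqref{eq_compare}. At an atom of $\hat\rho$ with $|w|>S$,
\[
\tfrac34\mu\varphi(|\theta|)\le|\ip z{\sigma_\theta}_D|\lesssim T^{-\kappa}=\mu T^q ,
\]
and so $|w|\lesssim T$.
\end{proof}

\subsection{Lower Bound for Small Regularization Parameters}
The following bound applies to every target. It includes the levels at which the network nearly interpolates the data, and these levels are the only reason for the assumption $n=O(D)$. The idea of bounding the error of a convex estimator from below by the noise that it must fit appears in \cite{Bellec}.

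\begin{proposition}\label{prop_variance}
Let $0\le m\le q$ be an integer, let $N_1=D^\alpha$ with $0<\alpha<1/d$, and put $\mu_1=\eps N_1^{-q}$. Suppose that for some $c>0$,
\begin{equation}\label{eq_cond}
\mu_1^{2\kappa/(q+\kappa)}\le D^{-c}\eps N_1^{d/2}.
\end{equation}
Then, for every $\eta'>0$, w.h.p.\ every minimizer with level $\mu\le\mu_1$ satisfies
\[
\|e\|_{H^m}\ge D^{-\eta'}\min\{1,\eps N_1^{m+d/2}\}.
\]
\end{proposition}

\begin{proof}
Take $\eta$ small in terms of $\eta'$, $\alpha$ and $c$. Put $\bar N=\min\{N,D^{1/d}\}$, where $N=\infty$ if $\mu=0$, and put $S=\bar ND^\eta$. Let $Q$ be the largest power of two not exceeding $\bar ND^{-\eta}$, and take $v$ from Lemma \ref{lem_prob}(c). By \eqref{eq_KKT},
\[
|\ip rv_D|\le\mu\|v\|_\varphi\lesssim\eps\bar N^{-q}Q^{q+d/2}=o(\eps Q^{d/2}).
\]
Since $r=\xi-e$, it follows that $\ip ev_D\gtrsim\eps Q^{d/2}$.

Fix $0\le\chi\in C_c^\infty(\Omega)$ equal to one on $[\frac14,\frac34]^d$. Expanding $\chi e$ in a Fourier series and using Lemma \ref{lem_prob}(c), we obtain
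\begin{equation}\label{eq_var}
\eps Q^{d/2}\lesssim Q^{-m}\|e\|_{H^m}+\eps\sum_{l\in2\pi\mathbb Z^d}\ell(l)\,|\widehat{\chi e}(l)| .
\end{equation}
For every $p$ we have $|\widehat{\chi\sigma_\theta}(l)|\le C_p\sum_\pm(1+|l\pm w|)^{-p}$. In particular,
\[
\sum_l\ell(l)|\widehat{\chi\sigma_\theta}(l)|\lesssim\ell(w).
\]

We split $\hat\rho=\rho'+\rho''$, where $\rho''=\hat\rho_{>R}$ and $R$ is chosen as follows. If $N\le D^{1/d}$, let $R=S$. Then \eqref{eq_gap} and \eqref{eq_compare} give
\[
\eps\int\ell\,\mathrm d|\rho''|\lesssim T^{-2\kappa}\le\mu_1^{2\kappa/(q+\kappa)} .
\]
If $N>D^{1/d}$, let $R$ be a fixed power of $D$ so large that $\int\ell\,\mathrm d|\rho''|\le1$. This is possible by \eqref{eq_mass}.

Let $\Xi$ be the set of $l\in2\pi\mathbb Z^d$ within distance $D^\eta$ of $\pm w$ for some atom of $\rho'$. In the first case $\#\Xi\lesssim S^d$, because these atoms have frequency at most $S$. In the second case $\#\Xi\lesssim nD^{d\eta}\lesssim S^d$. By the Cauchy--Schwarz inequality and Parseval's identity, $\Xi$ contributes at most $C\eps LS^{d/2}\|e\|_2$ to the last term of \eqref{eq_var}.

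Outside $\Xi$ we treat $\rho'$, $\rho''$ and $\rho_f$ separately. The measure $\rho'$ contributes $O(\eps)$, by \eqref{eq_mass} with $p$ large. The measure $\rho''$ was estimated above, and $\rho_f$ contributes $O(\eps L)$. By \eqref{eq_cond}, these three contributions are $o(\eps Q^{d/2})$. Hence
\[
\eps Q^{d/2}\lesssim\bigl(Q^{-m}+\eps LS^{d/2}\bigr)\|e\|_{H^m}.
\]
Since $Q\ge N_1D^{-\eta}/2$ and $S/Q\le2D^{2\eta}$, the assertion follows.
\end{proof}

\subsection{Error Bound Analysis for Slowly Growing Norm Functions}

\begin{proof}[Proof of Theorem \ref{thm_L2} for $q<k$]
Here $\kappa=q$. Put
\[
s=\min\{k,q+1\},\qquad\tau=s-q\in(0,1],\qquad N_0=\eps^{-1/(d+s)},\qquad\beta=D^{-\gamma^*(s)} .
\]
Then $\beta=\eps N_0^{d/2}=N_0^{-s-d/2}$ and $\beta^2=\eps N_0^{-s}$.

\emph{Step 1: an inequality used for both bounds.} Fix a deterministic $S\in[N_0,N_0D^\eta]$, and consider any solution with $ND^\eta\le S$. We have
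\[
\eps\int\ell\,\mathrm d|(\rho_f)_{>S}|\lesssim\eps LS^{-s}\le L\beta^2 .
\]
Thus \eqref{eq_noise} for $\nu=\hat\rho-\rho_f$, together with \eqref{eq_gap}, gives
\[
\ip\xi e_D\le\tfrac14\|e\|_D^2+\tfrac14\mu c(\hat\rho_{>S})+C\beta^2D^{2d\eta}.
\]
For any $g\in B_\sigma^\varphi$, the conditions \eqref{eq_KKT} yield
\[
\mu\bigl(c(\hat\rho)-\|g\|_\varphi\bigr)\le\ip{\xi-e}{e+f-g}_D\le\ip\xi e_D-\tfrac12\|e\|_D^2+\Delta(g),
\]
where $\Delta(g)=\frac12\|f-g\|_D^2+\ip\xi{f-g}_D$. Bounding $c(\hat\rho)$ from below by Theorem \ref{thm_stability}, we arrive at
\begin{equation}\label{eq_master}
\begin{split}
\tfrac14\|e\|_D^2+\tfrac14\mu c(\hat\rho_{>S})&+\mu\bigl(\|f\|_\varphi-\|g\|_\varphi\bigr)\\
&\le C\mu S^{-\tau}+C\mu S^{q+d/2}\|e\|_2+C\beta^2D^{2d\eta}+\Delta(g).
\end{split}
\end{equation}

\emph{Step 2: the upper bound.} Choose $\mu=\eps N_0^{-q}$, $S=N_0D^\eta$ and $g=f$. Then $\mu S^{-\tau}\le\beta^2$ and $\mu S^{q+d/2}=\beta D^{O(\eta)}$. By \eqref{eq_sampling},
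\begin{equation}\label{eq_e2}
\|e\|_2\lesssim\|e\|_D+\eps L^2\bigl(c(\hat\rho_{>S})+1\bigr).
\end{equation}
Insert this into \eqref{eq_master}. Since $\beta\eps=\mu N_0^{-\tau-d/2}$, the term containing $c(\hat\rho_{>S})$ is absorbed by the left side when $\eta$ is small. Using $\eps\le\beta$, we conclude that
\[
\|e\|_D^2+\mu c(\hat\rho_{>S})\le\beta^2D^{O(\eta)} .
\]
As $\beta^2\le\mu$, inequality \eqref{eq_e2} now gives $\|e\|_2\le\beta D^{O(\eta)}$.

\emph{Step 3: the hard targets.} Put $h=1/N_0$. We claim that there are $f$ and $g$, and a constant $c_2>0$ independent of $D$, such that
\begin{equation}\label{eq_pair}
\|f\|_{(k)}\le1,\qquad\|g\|_\varphi\le\|f\|_\varphi-c_2h^\tau,\qquad\|f-g\|_2\le\beta D^{\eta}.
\end{equation}
If $q\le k-1$, take $f_\circ$ and $g_h$ from Proposition \ref{prop_poly}(ii), both divided by $\|f_\circ\|_{(k)}$.

If $k-1<q<k$, let $\phi=\partial_1^{\lceil q\rceil}\phi_0$ with $0\ne\phi_0\in C_c^\infty(\Omega)$. Take $f(x)=c_3h^k\phi(x/h)$ and $g=0$. Then $\|f\|_{(k)}\le1$ for small $c_3>0$, by \eqref{eq_fourier}, and $\|f\|_2\asymp\beta$. Since $|\widehat\phi(w)|\lesssim|w|^q$, we have $|\ip f{\sigma_\theta}|\lesssim h^{k+d+q}\varphi(|\theta|)$. Therefore
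\[
h^{2k+d}\asymp\ip ff\lesssim h^{k+d+q}\|f\|_\varphi ,
\]
so that $\|f\|_\varphi\gtrsim h^\tau$. This proves \eqref{eq_pair}.

\emph{Step 4: the lower bound.} Put $\eta_1=(1+(2d+4)/q)\eta$ and $N_1=N_0D^{-\eta_1}$. Condition \eqref{eq_cond} holds, because its left side equals $\mu_1\le\eps$. By Proposition \ref{prop_variance}, all minimizers with $\mu\le\mu_1$ satisfy $\|e\|_2\ge\beta D^{-O(\eta)}$.

For $\mu>\mu_1$ we have $N\le N_1$, so \eqref{eq_master} applies with $S=C_1N_0$. Choose the constant $C_1$ so large that the first term on its right side is at most $\frac12c_2\mu h^\tau$. By \eqref{eq_pair} and Markov's inequality, $\Delta(g)\le\beta^2D^{3\eta}$ w.h.p. Hence
\[
\tfrac12c_2\mu h^\tau\le C\mu N_0^{q+d/2}\|e\|_2+C\beta^2D^{(2d+3)\eta}.
\]
Since $\mu h^\tau\ge\beta^2D^{q\eta_1}\ge\beta^2D^{(2d+4)\eta}$, the last term can be absorbed. It follows that $\|e\|_2\gtrsim h^{\tau+q+d/2}=\beta$.
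\end{proof}

\subsection{Error Bound Analysis for Rapidly Growing Norm Functions}

\begin{proof}[Proof of Theorem \ref{thm_Hm}]
Here $\kappa=k$. With $\Gamma=d(k+q)+2k(q+m)$, put
\[
N_0=D^{(q+m)/\Gamma},\qquad T_0=D^{(d+2q+2m)/(2\Gamma)},\qquad\mu_0=\eps N_0^{-q}.
\]
Direct computation gives $(q+m)/\Gamma<1/d$ and
\begin{equation}\label{eq_balance}
\mu_0=T_0^{-q-k},\qquad\eps N_0^{m+d/2}=T_0^{m-k}=D^{-\gamma_m},\qquad N_0\le T_0,\qquad\eps\le T_0^{-k}.
\end{equation}

\emph{Step 1: the upper bound.} Let $\nu$ be moderate, with all frequencies at most $R\ge1$. Then $\|f_\nu\|_{H^p}\le C_pD^{2+3q}R^p$ for every integer $p$. The interpolation inequality $\|u\|_{H^m}\le C_p\|u\|_2^{1-m/p}\|u\|_{H^p}^{m/p}$, with $p$ large, therefore gives
\begin{equation}\label{eq_bernstein}
\|f_\nu\|_{H^m}\lesssim D^\eta R^m\bigl(\|f_\nu\|_2+D^{-1}\bigr).
\end{equation}

Choose $\mu=\mu_0$ and use the notation of Lemma \ref{lem_compare}, so that $e=\hat f_0-z$. The optimality conditions for $\hat f_0$ give $\|\hat f_0\|_D^2\le\ip\xi{\hat f_0}_D$. All frequencies of $\hat f_0$ are at most $S=N_0D^\eta$. Applying \eqref{eq_noise}, \eqref{eq_sampling} and \eqref{eq_bernstein} in turn, we find
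\[
\|\hat f_0\|_{H^m}\le\eps N_0^{m+d/2}D^{O(\eta)} .
\]

The function $z$ is represented by a measure $\nu$ with $\nu_{>S}=(\rho_f-\hat\rho)_{>S}$. By \eqref{eq_compare} and \eqref{eq_balance},
\[
\eps[\nu_{>S}]_k\lesssim\eps+\eps N_0^{k-q}\mu_0^{-1}T_0^{-2k}=\eps+N_0^kT_0^{-2k}\lesssim T_0^{-k}.
\]
Thus \eqref{eq_sampling} and \eqref{eq_compare} yield $\|z\|_2\lesssim L^2T_0^{-k}$. Write $z=z_1+z_2$, where $z_1$ is represented by $(\rho_f)_{>T_0}$. Then $\|z_1\|_2\lesssim T_0^{-k}$ and $\|z_1\|_{H^m}\lesssim T_0^{m-k}$. By Lemma \ref{lem_compare}, all frequencies of $z_2$ are at most $T_0D^\eta$, so \eqref{eq_bernstein} gives $\|z_2\|_{H^m}\le T_0^{m-k}D^{O(\eta)}$. In view of \eqref{eq_balance}, this proves (i).

\emph{Step 2: the lower bound.} We have $\|f_*\|_{(k)}\le\frac12\sum_jj^{-2}\le1$. By \eqref{eq_balance}, $T_0^{-2k}\le T_0^{-k}\eps N_0^{d/2}$, so \eqref{eq_cond} holds with $N_1=N_0$. Proposition \ref{prop_variance} therefore settles all levels $\mu\le\mu_0$.

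If $\mu>\mu_0$, then all frequencies of $\hat f$ are at most $R=T_0D^\eta$, by Lemma \ref{lem_compare}. Choose $j$ with $2R\le2^j<4R$, and let $u(x)=\chi(x)\sin(2^jx_1)$, with $\chi$ as in the proof of Proposition \ref{prop_variance}. The frequency of every neuron of $\hat f$, and of every term of $f_*$ except the $j$th, differs from $2^j$ by at least $2^{j-1}$. By \eqref{eq_mass} and the rapid decay of $\widehat\chi$, these terms contribute $O(D^{-p})$ to $\ip eu$, for every $p$. Hence
\[
|\ip eu|\gtrsim j^{-2}2^{-jk}.
\]
On the other hand, $m$ integrations by parts give $|\ip eu|\lesssim2^{-jm}\|e\|_{H^m}$. It follows that $\|e\|_{H^m}\gtrsim L^{-2}R^{m-k}\ge D^{-\gamma_m-O(\eta)}$. This proves (ii), and it also completes the proof of Theorem \ref{thm_L2}.
\end{proof}

\begin{remark}
Let $q=k$. Raising the optimal $L^2$ rate to the power $(k-m)/k$, as in \cite[Theorem 3.4]{LZ}, gives the exponent $\frac{k-m}{k}\gamma^*(k)$. By Theorem \ref{thm_Hm}, the best exponent over all parameter choices is
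\[
\gamma_m=\frac{k-m}{k}\,\gamma^*(k+m).
\]
For $m\ge1$ this is strictly larger, and the proof obtains it by regularizing less than one would for function values. The gain tends to zero as $d\to\infty$.
\end{remark}

\section{Examples}\label{se_examples}

The linear, quadratic, cubic and quartic norm functions of \cite[Section 4]{LZ} satisfy Definition \ref{def_phi} with $q=1,2,3,4$. Table \ref{tab} lists their exponents on $\B^3$.

\begin{table}[htbp]
\centering
\caption{The $L^2$ exponent $\gamma(3,q)$, rounded to three decimals. Larger values mean faster convergence.}\label{tab}
\begin{tabular}{lccccc}
\toprule
 & linear & quadratic & cubic & quartic & limit $q\to\infty$\\
\midrule
$d=1$  & 0.417 & 0.438 & 0.438 & 0.435 & 0.429\\
$d=5$  & 0.321 & 0.344 & 0.344 & 0.331 & 0.273\\
$d=20$ & 0.273 & 0.283 & 0.283 & 0.256 & 0.115\\
\bottomrule
\end{tabular}
\end{table}

The quadratic and cubic norm functions are optimal on $\B^3$ in every dimension. The ranking of the other two depends on $d$: the quartic one is better than the linear one for $d<8$ and worse for $d>8$. In general, as $d\to\infty$, the exponent $\gamma(k,q)$ tends to $1/4$ if $q\le k$, and to $k/(2k+2q)<1/4$ if $q>k$. In high dimension it is therefore safer to let $\varphi$ grow too slowly than too fast. This agrees with the recommendation that \cite{LZ} draws from its experiments. Those experiments use analytic targets and widths $n<D$, so they are not instances of our theorems.

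\section{Conclusion}\label{se_conclusion}

For sine networks of width $D\le n=O(D)$ and uniform random samples with Gaussian noise, we have determined the exact $L^2$ exponent of generalized Barron regularization for every polynomial order $q$ of the norm function. A norm function of order $q$ gives the minimax exponent on $\B^k$ precisely when $q\le k\le q+1$. On smoother classes the rate is limited by the cheapest representations, which gain only one order. On rougher classes it is limited because the penalty removes high frequencies that stand above the noise.

Our rates hold up to factors $D^{o(1)}$, and the constants depend on $d$. We have not determined the exponents for derivatives when $q<k$. The exponential norm function, widths $n<D$ and other activation functions are also not covered.

\appendix
\section{Proof of Lemma \ref{lem_prob}}\label{se_appendix}

\begin{proof}[Proof of Lemma \ref{lem_prob}]
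We use Gaussian concentration for Lipschitz functions of the noise, as was done for penalized least squares in \cite{BT}. Condition on the sample points, and let $\Phi:\R^D\to\R^D$ be odd and $1$-Lipschitz. The map $\xi\mapsto\ip{\Phi(\xi)}{\sigma_\theta}_D$ has mean zero and Euclidean Lipschitz constant at most $\eps$. Its modulus therefore exceeds $\delta\eps t$ with probability at most $2e^{-t^2/2}$. Take $t=C\ell(w)$ with $C$ large, and form the union bound over $w\in D^{-1}\mathbb Z^d$ and $b\in\{0,\pi/2\}$. Other values of $b$ follow by linear combination. Other values of $w$ add $O(\|\xi\|_D/D)$. Thus, outside an event of probability $O(D^{-2})$,
\begin{equation}\label{eq_net}
|\ip{\Phi(\xi)}{\sigma_\theta}_D|\lesssim\eps\ell(w)\qquad\text{for all }\theta .
\end{equation}

\emph{Part (a).} Each $P_\mu$ is odd and $1$-Lipschitz. From $P_\mu u=\mu P_1(u/\mu)$ we obtain
\[
\|P_\mu u-P_{\mu'}u\|_D\le2|1-\mu'/\mu|\,\|u\|_D .
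\]
It therefore suffices to apply \eqref{eq_net} to a geometric sequence of $O(DL)$ levels with ratio $1+1/D$.

\emph{Part (b).} Let $J=\lceil SD^\eta\rceil$, and fix an integer $p\ge(3+3q)/\eta$. Divide $\Omega$ into $J^d$ equal cubes, and let $V$ be the space of functions that are polynomials of degree less than $p$ on each cube. Then $\dim V\asymp J^d\lesssim D^{1-d\eta}$. By Taylor's theorem, every neuron with $|w|\le S$ is within $D^{-\eta p}$ of $V$ in the supremum norm. Hence every moderate $\nu$ satisfies
\begin{equation}\label{eq_split}
f_\nu=u_0+f_{\nu_{>S}}+u_1,\qquad u_0\in V,\qquad\sup_\Omega|u_1|\le D^{-1}.
\end{equation}

Let $P$ be the orthogonal projection of $\R^D$ onto the sample vectors of $V$. W.h.p., $\|P\xi\|_D\lesssim\eps J^{d/2}$. By \eqref{eq_split},
\[
\ip\xi{f_\nu}_D=\ip{P\xi}{f_\nu}_D+\ip{(I-P)\xi}{f_{\nu_{>S}}+u_1}_D .
\]
Now \eqref{eq_net} with $\Phi=I-P$ proves \eqref{eq_noise}.

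For \eqref{eq_sampling} we use \cite[Theorem 1]{SST} with the loss $t^2$. That theorem implies the following. Let $\mathcal H$ be a class of functions on $\Omega$ bounded by $B$, and let
\[
\mathfrak R(\mathcal H)=\sup_{x_1,\dots,x_D}\mathbb E\sup_{u\in\mathcal H}|\ip\varsigma u_D|,
\]
where $\varsigma$ is a vector of independent uniform signs. Then, with probability at least $1-1/D$,
\begin{equation}\label{eq_SST}
\|u\|_2^2\le2\|u\|_D^2+C\bigl(L^3\mathfrak R(\mathcal H)^2+B^2L/D\bigr)\qquad\text{for all }u\in\mathcal H .
\end{equation}

Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto $V$. By scaling on each cube, $\Pi$ is bounded in the supremum norm uniformly in $J$, and an orthonormal basis $(b_j)$ of $V$ satisfies $\sum_jb_j(x)^2\lesssim J^d$. The class
\[
\mathcal G=\{g-\Pi g:\ \|g\|_{(\kappa)}\le1\}
\]
is therefore uniformly bounded. Repeat the proof of \eqref{eq_net} for $\ip\varsigma{\sigma_\theta-\Pi\sigma_\theta}_D$, using Hoeffding's inequality. Since $\ell(w)\lesssim\sqrt L(1+|w|)^\kappa$, this gives $\mathfrak R(\mathcal G)\lesssim\eps\sqrt L$. For $\mathcal H_t=\{u\in V:\|u\|_2\le t\}+\mathcal G$, we obtain
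\[
B\lesssim tJ^{d/2}+1,\qquad\mathfrak R(\mathcal H_t)\lesssim\eps\bigl(tJ^{d/2}+\sqrt L\bigr).
\]
Apply \eqref{eq_SST} to the $O(L)$ classes $\mathcal H_t$ with dyadic $t\in[\eps,1]$.

Let $u=u_0+g$ with $u_0\in V$, $\|g\|_{(\kappa)}\le1$ and $\|u\|_2\le1$. Then $u=\Pi u+(g-\Pi g)$ belongs to one of these classes with $t\le2\max\{\|u\|_2,\eps\}$. Since $L^3J^d/D\to0$, the terms containing $t$ can be absorbed, and we obtain
\[
\|u\|_2\lesssim\|u\|_D+\eps L^2 .
\]
If $\|u\|_2>1$, the same bound follows by considering $u/\|u\|_2$. By homogeneity,
\[
\|u_0+g\|_2\lesssim\|u_0+g\|_D+\eps L^2\|g\|_{(\kappa)}\qquad\text{for all }u_0\in V,\ g\in\B^\kappa .
\]
Together with \eqref{eq_split}, this proves \eqref{eq_sampling}.

\emph{Part (c).} Let $\phi=\partial_1^{\lceil q\rceil}\phi_0$ with $0\ne\phi_0\in C_c^\infty(\Omega)$. Consider the $(Q/2)^d$ functions $\phi_j(x)=\phi(Qx-j)$ that belong to the grid cubes of side $1/Q$ in $[\frac14,\frac34]^d$. Define
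\[
v=\sum_j\varsigma_j\phi_j,\qquad\varsigma_j=\operatorname{sign}\ip\xi{\phi_j}_D,
\]
with ties decided by independent fair coins.

Since $Q^d\le D^{1-d\eta}$, Bernstein's inequality shows that w.h.p.\ $\|\phi_j\|_D^2\asymp Q^{-d}$ for all $j$ and all admissible $Q$. Given the sample points, the variables $\ip\xi{\phi_j}_D$ are independent centred Gaussians with standard deviations $\delta\eps\|\phi_j\|_D$. By Chebyshev's inequality,
\[
\ip\xi v_D=\sum_j|\ip\xi{\phi_j}_D|\gtrsim\eps Q^{d/2}
\]
outside an event of probability $O(Q^{-d})$. The sum of these probabilities over $Q$ tends to zero.

The supports of the $\phi_j$ are disjoint, so $\|v\|_{H^p}\le C_pQ^p$ for all integers $p\ge0$. By \eqref{eq_fourier} and the Cauchy--Schwarz inequality, $\|v\|_\varphi\lesssim Q^{q+d/2}$. For $m\le q$, we have $v=Q^{-m}\partial_1^m\tilde v$ with $\tilde v\in C_c^\infty(\Omega)$ bounded uniformly in $Q$. This gives the estimate for $\ip gv$.

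Finally, given the sample points, the signs $\varsigma_j$ are independent and uniform. Hence $v$ is independent of the sample points. Conditionally on $v$, Hoeffding's inequality and a union bound over $l\in2\pi\mathbb Z^d$ prove the last assertion outside an event of probability $O(1/D)$. A union bound over the $O(L)$ values of $Q$ completes the proof.
\end{proof}

\end{document}
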